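# Exact minimax rates for the partially linear Cox model with matched interval-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how well the linear covariate effect in the partially linear Cox model can be estimated from case II interval-censored data collected in $n$ matched sets of size $m\ge4$. The baseline hazard is unknown, and the nonlinear effect is known only to within $\gamma$ in the supremum norm, for example from a neural network fit. With right-censored data, the stratified partial likelihood gives the rate $n^{-1/2}$ for every $\gamma$. We show that with interval-censored data the minimax rate is, up to constants,
$$n^{-1/2}\max\{1,\;n\gamma^{2(3^m-1)}\}^{(2m-1)/(4N_m+4m-6)},$$
where $N_m$ is the central trinomial coefficient. Thus $\sqrt n$-consistency is possible exactly when $n\gamma^{2(3^m-1)}$ is bounded. For an arbitrary bounded nonlinear effect and sets of four, the optimal rate is $n^{-18/43}$. The estimator combines divided differences with a spline correction. The lower bound rests on a new inequality of Littlewood–Offord type.

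**MSC2020 subject classifications:** Primary 62N02, 62G20; secondary 62C20, 05D05.

**Keywords and phrases:** Interval-censored data, Littlewood–Offord problem, matched sets, minimax rate, partially linear Cox model.

## 1. Introduction

A failure time is interval-censored when it is known only to fall between two examinations, as in most studies with periodic follow-up [20]. Subjects in such studies may be enrolled in matched sets, for example sibships or groups matched on confounders. The members of a set then share some covariates but have their own treatments and examination times.

A flexible model for such data is the partially linear Cox model, with cumulative hazard function
$$\Lambda(t\mid Z,X)=\Lambda_0(t)\exp\{\theta_0'Z+g_0(X)\},\tag{1}$$
where $\theta_0$ is of interest and $\Lambda_0$ and $g_0$ are unknown functions. Zhong et al. [22] estimated $g_0$ by a deep neural network from right-censored data. Du et al. [10] extended the approach to case II interval-censored data on unmatched subjects. They identified the absence of a partial likelihood as the main obstacle. Their theory for $\theta_0$ requires the convergence rate $\gamma_n$ of the network to satisfy $n\gamma_n^4\to0$.

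Their work raises two questions. Does the loss of the partial likelihood limit what can be learned about $\theta_0$, or does it only complicate the analysis? And how accurately must $g_0$ be learned? Matched sets isolate these questions. If the members of a set share $X$ and the data are right-censored, the stratified partial likelihood eliminates both $\Lambda_0$ and $g_0$, and is $\sqrt n$-consistent with no knowledge of either [12, 14]. Any slower rate is therefore due to interval censoring.

We answer both questions for matched sets of size $m\ge4$. Let $N_m$ be the coefficient of $x^m$ in $(1+x+x^2)^m$. If $g_0$ is known to within $\gamma$, the minimax rate for $\theta_0$ is
$$\varepsilon_n(\gamma)=n^{-1/2}\max\{1,\;n\gamma^{2(3^m-1)}\}^{(2m-1)/(4N_m+4m-6)}.\tag{2}$$
The upper and lower bounds agree up to constants, uniformly in $\gamma$. The covariate $Z$ may be a treatment indicator. Neither $g_0$ nor the distribution of treatments and examination times given $X$ is assumed smooth. By (2), no procedure can do for interval-censored data what the stratified partial likelihood does for right-censored data. On the other hand, a very weak learner restores the parametric rate: for $m=4$, accuracy $n^{-1/160}$ is necessary and sufficient.

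The closest earlier work concerns discrete panel data with fixed effects. Manski's maximum score method [17] leads to a cube-root rate [15], which can be improved under additional smoothness assumptions [7]. Chamberlain [6] showed that with two binary responses the information for the slope is positive only for the logistic link. Exact moment conditions free of the fixed effects were studied by Bonhomme [4] and, for generalized logistic links, by Davezies et al. [8], whose determinantal moments resemble our divided differences. Dhaene and Weidner [9] constructed approximate moment conditions and left the optimal trade-off between bias and variance open. Bonhomme et al. [5], following Mackey et al. [16], constructed estimating equations that are orthogonal to high order, and noted that discrete outcomes limit the available order. Minimax analysis around a black-box fit is due to Balakrishnan et al. [2]; see Gu et al. [13] for recent developments.

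To our knowledge, none of this work gives a minimax rate for the present problem, even with $\Lambda_0$ known. The rate (2) has a different source from the rates above. It comes from rare matched sets in which many sums of cumulative hazards nearly coincide, and its optimality requires identifying the best pattern of coincidences.

Section 2 describes the data and the estimator. Section 3 states the results, and Section 4 discusses their scope. The conditions and all proofs are in the Supplementary Material.

## 2. Methodology

### 2.1. Likelihood function

A matched set consists of a shared covariate $X\in[0,1]^r$ and $m$ subjects. Subject $j$ has a covariate $Z_j\in\mathbb R^p$ and examination times $U_{j1}<U_{j2}$. Write $W=(Z_j,U_{j1},U_{j2})_{j\le m}$. Given $(X,W)$, the failure times $T_1,\dots,T_m$ are independent and follow (1). We observe $X$, $W$ and the indicators $1\{T_j>U_{jk}\}$ for $n$ independent and identically distributed sets.

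Fix constants $0<a<b$, $\eta>0$ and $M\ge3$, a parameter set $\Theta\subset\mathbb R^p$, and a reference distribution $\nu$ for $Z_j$. Let $H$ be the maximum of $|\theta'z|$ over $\theta\in\Theta$ and $z$ in the support of $\nu$. Let $Q$ be the law of $W$ under which all $Z_j$ and all pairs $(U_{j1},U_{j2})$ are independent, $Z_j\sim\nu$, and each pair is uniform on $\{(u,v):a\le u,\ u+\eta\le v\le b\}$. The function $\phi_0=\log\Lambda_0$ belongs to
$$\Phi=\{\phi\in C^2[a,b]:\ \phi(a)=0,\ M^{-1}\le\phi'\le M,\ |\phi''|\le M,\ \phi(b)\ge6H+\log32\}.$$

An *array* is a vector $x=(x_{jk})_{j\le m,\,k=1,2}\in\mathbb R^{2m}$, with the convention $x_{j0}=0$. For $A\in\{0,1,2\}^m$ define
$$x_A=\sum_jx_{jA_j},\qquad |A|=\sum_jA_j,\qquad S_A=\prod_{j:A_j>0}1\{T_j>U_{jA_j}\}.$$
A parameter $\tau=(\theta,\phi)$ determines the array $\lambda_{jk}=\exp\{\theta'Z_j+\phi(U_{jk})\}$. Let $\lambda^0$ be the true array and $\xi=e^{g_0(X)}$. Then
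$$\mathbb E(S_A\mid X,W)=\exp(-\xi\lambda^0_A).\tag{3}$$
The $S_A$ span all functions of the observed indicators, so (3) determines the likelihood.

We call the sets $\{A:|A|=l\}$ *layers*. The middle layer $l=m$ has $N=N_m$ elements, and every other layer is smaller. Put $D=3^m-1$, and let $\iota$ be the array with $\iota_{jk}=k$.

### 2.2. Estimation procedure

Let $\bar g$ be a given approximation with $\|g_0-\bar g\|_\infty\le\gamma$, and put $\bar\xi=e^{\bar g(X)}$. By (3), the conditional mean of
$$\sum_Ae^{\bar\xi\lambda^0_A}S_A\prod_{B\ne A}(\lambda^0_A-\lambda^0_B)^{-1}$$
is a divided difference of order $D$ of $t\mapsto e^{-(\xi-\bar\xi)t}$. It is therefore $O(\gamma^D)$.

Suppose now that $\lambda^0$ lies within $O(h)$ of a multiple of $\iota$. That is, all members have about the same cumulative hazard at their first examination, and twice that at their second. Then $N$ of the sums $\lambda_A^0$ nearly coincide, and rescaling the statistic to be of order one reduces its mean to $O(h^{N-1}\gamma^D)$. A fraction of order $h^{2m-1}$ of the sets are of this kind. Balancing bias against variance gives (2).

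To turn this into an estimator, split the sample into three parts of size $\lfloor n/3\rfloor$, with empirical measures $\mathbb P^{(1)},\mathbb P^{(2)},\mathbb P^{(3)}$. Replace $\gamma$ by $\max\{\gamma,n^{-1/(2D)}\}$, which leaves (2) unchanged.

**Step 1 (initial estimator).** Let $\delta=n^{-2/7}$. Take a $\delta$-net of $\Theta\times\Phi$, for the Euclidean and supremum norms, with log-cardinality $O(\delta^{-1/2})$. Let $\tilde\tau=(\tilde\theta,\tilde\phi)$ maximize $\mathbb P^{(1)}[R\,1\{\ell_\tau>0\}]$ over the net, where
$$R=1\{T_3>U_{31}\}-1\{T_1>U_{11},\,T_2>U_{21}\},\qquad \ell_\tau=\lambda_{11}+\lambda_{21}-\lambda_{31}.$$
This is a maximum score estimator in the sense of [17]. Denote its array by $\tilde\lambda$.

**Step 2 (selection and contrast).** Put $s_0=e^H$ and $s_1=4e^{3H}$. For a small constant $h_0\le1$, let $h$ be the largest number not exceeding $h_0(n\gamma^{2D})^{-1/(2N+2m-3)}$ for which $(s_1-s_0)/h$ is an integer. For $s=s_0,s_0+h,\dots,s_1-2h$, define the overlapping cells
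$$C_s=\{s\iota+hx:\ x\in\mathbb X\},\qquad\mathbb X=\prod_{j,k}[0,2k].$$
Let $\Omega$ be the event that $\tilde\lambda$ lies in some cell.

Let $\Pi(x)$ be the product of $x_A-x_B$ over all pairs of distinct elements in a common layer, each pair taken in a fixed order. Define the polynomials
$$p_A(x)=\Pi(x)\prod_{B\ne A,\ |B|=|A|}(x_A-x_B)^{-1}.$$
Both $\Pi$ and $p_A$ are invariant under translation by multiples of $\iota$. Our contrast is
$$Y(\lambda)=\sum_Ac_A(\lambda)e^{\bar\xi\lambda_A}S_A,\qquad c_A(\lambda)=h^{N-1}\Pi(\lambda/h)\prod_{B\ne A}(\lambda_A-\lambda_B)^{-1},$$
with removable singularities filled in.

**Step 3 (spline correction).** Define $\tilde b$ by $\tilde\phi(\tilde b)=4H+\log8$. Let $\mathbb S$ be the space of pairs $\Delta=(u,\psi)$, where $u\in\mathbb R^p$ and $\psi$ is a linear spline on $[a,\tilde b]$ with $J=\lceil n^{1/4}\rceil$ equal pieces. Give it the norm $\|\Delta\|^2=|u|^2+\int\psi^2$, and identify $\Delta$ with its coordinates in an orthonormal basis $(e_i)$. On $\Omega$ define
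$$\alpha^\Delta_{jk}=\tilde\lambda_{jk}\{u'Z_j+\psi(U_{jk})\},\qquad L\alpha=\sum_{|A|=m}p_A(\tilde\lambda/h)\,\alpha_A .$$
Let $(v_l)$ be a basis of $\{1_\Omega L\alpha^\Delta:\Delta\in\mathbb S\}$ that is orthonormal for $\|v\|_*^2=h^{1-2m}\int_\Omega v^2dQ$. Using only the sets in $\Omega$ in the sums, form
$$\hat G_{li}=h^{1-2m}\,\mathbb P^{(2)}[v_l\,\nabla Y(\tilde\lambda)\cdot\alpha^{e_i}],\qquad\hat y_l=h^{1-2m}\,\mathbb P^{(3)}[v_lY(\tilde\lambda)].$$
With $\varepsilon=(nh^{2m-1})^{-1/2}$ and $\mu=\varepsilon/\delta$, let $\hat\Delta=(\hat u,\hat\psi)$ minimize $|\hat y+\hat G\Delta|^2+\mu^2\|\Delta\|^2$. The estimator is $\hat\theta=\tilde\theta+\hat u$.

## 3. Asymptotic properties

Let $\mathcal P(\bar g,\gamma)$ be the set of distributions satisfying conditions (C1)–(C4) of the Supplementary Material. In brief, $\phi_0\in\Phi$, $\|g_0-\bar g\|_\infty\le\gamma$, and the density of $W$ given $X$ with respect to $Q$ is bounded above and below.

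**Theorem 3.1.** *Let $m\ge4$ and let $h_0$ be a sufficiently small constant. Then*
$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{\bar g,\gamma}\ \sup_{P\in\mathcal P(\bar g,\gamma)}P\{|\hat\theta-\theta_0|>t\,\varepsilon_n(\gamma)\}=0.$$

**Theorem 3.2.** *Let $m\ge4$. There is a constant $c>0$ such that, for all $n$, $\bar g$ and $\gamma$,*
$$\inf_{\check\theta}\ \sup_{P\in\mathcal P(\bar g,\gamma)}P\{|\check\theta-\theta_0|\ge c\,\varepsilon_n(\gamma)\}\ge1/4,$$
*where the infimum is over all estimators. This remains true if $\Lambda_0$ is known.*

**Corollary 3.3.** *Let $m\ge4$.*

*(i) If $g_0$ is only known to be bounded by $M$, the minimax rate is $n^{-(N_m-1)/(2N_m+2m-3)}$.*

*(ii) Uniformly $\sqrt n$-consistent estimation over $\mathcal P(\bar g,\gamma_n)$ is possible if and only if $n\gamma_n^{2(3^m-1)}=O(1)$.*

*(iii) Let $g_0$ be Hölder continuous with exponent $\beta\le1$. Suppose that a learner trained on an independent sample satisfies $\|\hat g\|_\infty\le M$ and $\|\hat g-g_0\|_{L^2}=O_p(n^{-q})$ for some $q>0$. If $3^m-1>(2\beta+r)/(4q\beta)$, then $\theta_0$ can be estimated $\sqrt n$-consistently.*

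| Set size $m$ | $N_m$ | Minimax rate for bounded $g_0$ | Accuracy needed for the rate $n^{-1/2}$ |
|---|---|---|---|
| 4 | 19 | $n^{-18/43}$ | $n^{-1/160}$ |
| 5 | 51 | $n^{-50/109}$ | $n^{-1/484}$ |
| 6 | 141 | $n^{-140/291}$ | $n^{-1/1456}$ |
| 7 | 393 | $n^{-392/797}$ | $n^{-1/4372}$ |

In part (i) we take $\bar g=0$, so the estimator does not use $X$. Hence $g_0(X)$ may be an unobserved shared frailty that influences both treatment and examination times. This covers a form of informative interval censoring.

Part (iii) applies to the composite smoothness classes of [10, 22], whose members are Hölder continuous. It shows that any polynomial learning rate suffices, with a set size that is logarithmic in $r/(q\beta)$.

## 4. Concluding remarks

We have found the exact cost, in rate of convergence, of losing the partial likelihood in matched studies with at least four subjects per set. The results do not concern the unmatched sampling scheme of [10]. They are also statements about rates: we have not optimized constants or derived a limit distribution, and the estimator is not designed for small samples.

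For $m=2,3$, the proof of Lemma A.5 gives its conclusion with any exponent $\kappa<1/(N_m-1)$. The proof of Theorem 3.2 then shows that $n\gamma_n^{2(3^m-1)}=O(1)$ remains necessary for $\sqrt n$-consistency. The exact rates in these two cases are open. Lemma A.4 does not extend to them: for $m=3$, the six permutations of $(0,1,2)$ form a tie of rank four. Other numbers of examinations, and set sizes growing with $n$, are also left open.

## Supplementary material

**(C1)** $\Theta$ is compact with nonempty interior and contains $\theta_0$. The distribution $\nu$ has compact support and a nonsingular covariance matrix.

**(C2)** $X$ is uniform on $[0,1]^r$. Given $X$, the vector $W$ has an unknown density with respect to $Q$, with values in $[M^{-1},M]$.

**(C3)** $M\eta<\log2$, the class $\Phi$ is nonempty, and $\phi_0\in\Phi$.

**(C4)** $\bar g$ and $g_0$ are measurable, $\|\bar g\|_\infty\le M$ and $\|g_0-\bar g\|_\infty\le\gamma$, where $0<\gamma\le M$.

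Condition (C3) ensures that the cumulative hazard can double between two examinations and that follow-up is long enough. Theorem 3.1 does not use the uniformity of $X$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m,M,a,b,\eta,\nu,\Theta$, except that those in $\varepsilon\asymp\varepsilon_n(\gamma)$ also depend on $h_0$. We write $[t_0,\dots,t_k]f$ for a divided difference. By the Hermite–Genocchi formula it equals the integral of $f^{(k)}(\sum_iw_it_i)$ over the simplex of weights $w$. In particular, it is smooth in the nodes when $f$ is smooth.

### A.1. The upper bound

**Lemma A.1.** *Define $b_0$ by $\phi_0(b_0)=4H+\log9$. With probability tending to one, uniformly over the model, there is a number $c_*$ such that*
$$|\tilde\theta-\theta_0|+\|\tilde\phi-\phi_0-c_*\|_{L^2[a,b_0]}\lesssim\delta,\qquad|c_*|+\|\tilde\phi-\phi_0\|_{L^\infty[a,b_0]}\lesssim\delta^{4/5}.$$

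*Proof.* Write $\ell_0=\ell_{\tau_0}$. By (3), $\mathbb E(R\mid X,W)/\ell_0\asymp1$. Let $\mathcal D_\tau$ be the set where $1\{\ell_\tau>0\}\ne1\{\ell_0>0\}$. Then
$$\mathcal E(\tau):=\mathbb E[R(1\{\ell_0>0\}-1\{\ell_\tau>0\})]\asymp\int_{\mathcal D_\tau}|\ell_0|\,dQ.$$
Since $\ell_0$ has a bounded density, $Q(\mathcal D_\tau)\lesssim\mathcal E(\tau)^{1/2}$, and the net contains a point with $\mathcal E\lesssim\delta^2$. Note that $\delta^{-1/2}/n=\delta^3$. By Bernstein's inequality and a union bound, with probability tending to one the empirical version of $\mathcal E(\tau)$ is within $O\{\mathcal E(\tau)^{1/4}\delta^{3/2}+\delta^3\}$ of $\mathcal E(\tau)$ throughout the net. Hence $\mathcal E(\tilde\tau)\lesssim\delta^2$.

Put $\rho=e^H$, and define uniformly Lipschitz functions $f_z$ by
$$f_z(e^{\theta_0'z+\phi_0(u)})=e^{\tilde\theta'z+\tilde\phi(u)}.$$
If $\Lambda_0(u)\le16\rho^6$, then $b-u\ge M^{-1}\log2>\eta$. So under $Q$, given $Z_j=z$, the density of $\lambda^0_{j1}$ is bounded below on $e^{\theta_0'z}[1,16\rho^6]$. This interval contains $[\rho,16\rho^5]$.

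Let $I_z=e^{\theta_0'z}[1,9\rho^4]$, so that $[\rho,2\rho]\subset I_z\subset[\rho^{-1},9\rho^5]$. Consider
$$e=f_{z_1}(x)+f_{z_2}(t)-f_{z_3}(x+t),\qquad x\in I_{z_1},\quad t\ge\rho,\quad x+t\le12\rho^5.$$
Fix $\lambda^0_{11}=x$ and $\lambda^0_{21}=t$, and vary $\lambda^0_{31}$. Within a distance of order $|e|$ from $x+t$, the function $\ell_{\tilde\tau}$ keeps the sign of $e$, whereas $\ell_0$ changes sign at $x+t$. Integrating gives $\int e^2\,dx\,dt\,d\nu^3\lesssim\mathcal E(\tilde\tau)\lesssim\delta^2$. By Jensen's inequality the same bound holds for
$$e_z(x,t)=f_z(x)+\bar f(t)-\bar f(x+t),\qquad\bar f=\int f_z\,d\nu(z).$$

We now use Shapiro's device for Cauchy's equation [19]. The integral $\int_\rho^{\rho+y}\{\bar f(t)-\bar f(x+t)\}dt$ is symmetric in $x$ and $y$. Hence, for $x\in I_z$ and $y\in[\rho,2\rho]$,
$$yf_z(x)-xf_{z_*}(y)=\int_\rho^{\rho+y}e_z(x,t)\,dt-\int_\rho^{\rho+x}e_{z_*}(y,t)\,dt.$$
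Divide by $xy$ and average over $y$ and $z_*\sim\nu$. This shows that $f_z(x)/x$ is within $O(\delta)$, in $L^2$, of a constant $\exp(c_*)\asymp1$. Taking logarithms,
$$\int\!\!\int_a^{b_0}\{(\tilde\theta-\theta_0)'z+(\tilde\phi-\phi_0)(u)-c_*\}^2\,du\,d\nu(z)\lesssim\delta^2.$$
The first assertion follows from (C1). The second follows from the interpolation inequality $\|f\|_\infty\lesssim\|f\|_{L^2}^{4/5}\|f\|_{C^2}^{1/5}$ and from $\tilde\phi(a)=\phi_0(a)$. ∎

On a cell, with $Z_1,\dots,Z_m$ fixed, $\alpha^\Delta_{jk}$ is a function of $x_{jk}$ alone. We therefore study $L$ as the operator
$$L:\bigoplus_{j,k}L^2[0,2k]\to L^2(\mathbb X),\qquad(L\alpha)(x)=\sum_{j,k}q_{jk}(x)\,\alpha_{jk}(x_{jk}),\qquad q_{jk}=\sum_{|A|=m,\ A_j=k}p_A .$$

**Lemma A.2.** *For $m\ge4$, the kernel $\mathcal K$ of $L$ is spanned by $\iota$ and the identity array $x$. Moreover, $\operatorname{dist}(\alpha,\mathcal K)\lesssim\|L\alpha\|_{L^2(\mathbb X)}$.*

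*Proof.* A divided difference of order $N-1$ annihilates affine functions, so $L\iota=Lx=0$.

Suppose that $A$ and $B$ lie in the middle layer and differ in every coordinate. The linear form $x_A-x_B$ then determines the pair $\{A,B\}$, even up to scaling. At a generic point of the hyperplane $x_A=x_B$, exactly one factor of $\Pi$ vanishes. At such a point
$$p_A=-p_B\ne0,\qquad p_C=0\quad(C\ne A,B).\tag{4}$$
For $i\ne j$ we construct such a pair. Take $(A_i,A_j)=(1,1)$ and $(B_i,B_j)=(0,2)$. Fill the other $m-2\ge2$ coordinates with blocks $(0,2)$ against $(2,0)$ and, if $m$ is odd, one block $(0,1,2)$ against $(1,2,0)$. Then
$$x_A-x_B=x_{i1}+x_{j1}-x_{j2}+(\text{terms from other rows}).\tag{5}$$

By (4), no $q_{jk}$ is identically zero. Since $q_{jk}$ is invariant under translation along $\iota$, it is not identically zero on any hyperplane $x_{jk}=t$. Thus the integral $w_{jk}(t)$ of $q_{jk}^2$ over the other coordinates is a polynomial with no real zero.

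The operator $L^*L$ is multiplication by the $w_{jk}$, plus integral operators with polynomial kernels. It is therefore Fredholm, and $L$ is bounded below on the orthogonal complement of its kernel. Also, the entries of any $\alpha\in\mathcal K$ are rational functions without real poles, so $L\alpha=0$ on all of $\mathbb R^{2m}$.

By (4), $\alpha_A=\alpha_B$ on the hyperplane $x_A=x_B$. Differentiating along it shows that the derivatives of all the entries involved agree there. Any two of the variables are free on the hyperplane, so these derivatives equal a common constant. Varying $i$ and $j$ in (5), all entries of $\alpha$ have the same slope. After subtracting a multiple of $x$, the array $\alpha$ is constant.

Finally, interchange $A$ and $B$ in the coordinates $i,j$ only, and subtract the two resulting identities $\alpha_A=\alpha_B$. This gives $\alpha_{j2}=\alpha_{i1}+\alpha_{j1}$ for all $i\ne j$. Hence $\alpha$ is a multiple of $\iota$. ∎

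If $h_0$ is small, then $\log\{2s/(s+2h)\}\ge M\eta$ for every $s\ge s_0$. So under $Q$, given $z=(z_1,\dots,z_m)$, the density of $\tilde\lambda$ is bounded above and below on the cells. Each point lies in at most three cells. Hence
$$\|v\|_*^2\asymp h\sum_s\int\!\!\int_{\mathbb X}v(z,s\iota+hx)^2\,dx\,d\nu^m(z).\tag{6}$$
In particular, $\|f(U_{jk})\|_*\lesssim\|f\|_{L^2[a,\tilde b]}$ and $\|\alpha^\Delta\|_*\lesssim\|\Delta\|$.

On $C_s$ the space $\mathcal K$ is also spanned by $\iota$ and $\tilde\lambda=s\iota+hx$. For fixed $z$, project onto it and write
$$\alpha^\Delta=\beta_{0s}\iota+\beta_{1s}\tilde\lambda+r_s,\qquad d_s=\|r_s\|,\qquad\bar d^{\,2}=h\sum_sd_s^2 .\tag{7}$$
Lemma A.2 and (6) give
$$\int\bar d^{\,2}\,d\nu^m\lesssim\|L\alpha^\Delta\|_*^2.\tag{8}$$

**Lemma A.3.** *For every $\Delta=(u,\psi)\in\mathbb S$,*
$$\max_s|\beta_{0s}|\lesssim h^{-2}\bar d,\qquad\max_s|\beta_{1s}|\lesssim h^{-2}\bar d+\|\Delta\|,\qquad|u|\lesssim\|L\alpha^\Delta\|_*.$$

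*Proof.* Put $F_j(y)=u'z_j+\psi\{\tilde\phi^{-1}(y-\tilde\theta'z_j)\}$ and $f_j(t)=tF_j(\log t)$, so that $\alpha^\Delta_{jk}=f_j(\tilde\lambda_{jk})$. By (7), both $f_j(t)$ and $f_j(2t)/2$ are within $O(h^{1/2}d_s)$ of $\beta_{0s}+\beta_{1s}t$ in $L^2[s,s+2h]$. Summing over $s$,
$$\|f_1-f_2\|_{L^2[s_0,s_1]}+\|f_j(2\,\cdot)-2f_j\|_{L^2[s_0,s_1]}\lesssim\bar d.\tag{9}$$

Consecutive intervals overlap in a segment of length $h$. The coefficients of consecutive affine functions therefore differ by $O\{h^{-1}(d_s+d_{s+h})\}$. Since $\sum_sd_s\lesssim h^{-1}\bar d$, each coefficient varies by $O(h^{-2}\bar d)$ over the whole grid. Thus $f_1$ is within $O(h^{-2}\bar d)$ of one affine function in $L^2[s_0,s_1]$. Applying (9) on $[s_0,2s_0]$ bounds its intercept. Its slope is then bounded because $\|f_1\|_{L^2[s_0,s_1]}\lesssim\|\Delta\|$. This proves the first two assertions.

For the third, label the first two subjects so that $w=\tilde\theta'(z_1-z_2)\in[0,2H]$. Since $F_2(y)=F_1(y+w)-u'(z_1-z_2)$,
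$$u'(z_1-z_2)\log2=\int_H^{H+\log2}\{F_1(y)-F_2(y)\}\,dy+\int_H^{H+w}\{F_1(y+\log2)-F_1(y)\}\,dy.$$
The right side is $O(\bar d)$ by (9). Square, integrate over $z$, and use (8) and (C1). ∎

**Proof of Theorem 3.1.** We have $\varepsilon\asymp\varepsilon_n(\gamma)$. Since $2N+2m-3\ge43$, the bandwidth $h$ is at least a fixed multiple of $n^{-1/43}$. For large $n$, therefore,
$$\delta^{4/5}+J\delta=o(h),\qquad\delta^{4/5}\le\gamma,\qquad\delta^{9/5}+J^{-2}\lesssim n^{-1/2}\le h^2\varepsilon,\qquad h^{N-1}\gamma^D\le\varepsilon.\tag{10}$$

Condition on the first subsample, and assume the event in Lemma A.1. Then $\tilde b\le b_0$. Replace $(\phi_0,g_0)$ by $(\phi_0+c_*,g_0-c_*)$, which does not change the distribution of the data. We still have $\zeta:=\xi-\bar\xi=O(\gamma)$, and now
$$|\lambda^0-\tilde\lambda|\lesssim\delta^{4/5}\ \text{ on }\Omega,\qquad\|\lambda^0-\tilde\lambda\|_*\lesssim\delta.$$
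Let $G$ and $y$ be the expectations of $\hat G$ and $\hat y$.

If $N(A)$ denotes the size of the layer containing $A$, then
$$c_A(s\iota+hx)=h^{N-N(A)}p_A(x)\prod_{|B|\ne|A|}\{(|A|-|B|)s+h(x_A-x_B)\}^{-1}.\tag{11}$$
So for small $h_0$, within distance $h$ of the cells, $|\nabla^kY|\lesssim h^{-k}$ for $k=0,1,2$. On the same region, the Hermite–Genocchi formula shows that $\Gamma(\lambda)=\sum_Ac_A(\lambda)e^{-\zeta\lambda_A}$ satisfies
$$|\Gamma|+h|\nabla\Gamma|\lesssim h^{N-1}\gamma^D\le\varepsilon.\tag{12}$$

*Bias.* Let $\Delta_0$ consist of $\theta_0-\tilde\theta$ and the spline interpolant of $\phi_0-\tilde\phi$. Then $\|\Delta_0\|\lesssim\delta$ and $\|\lambda^0-\tilde\lambda-\alpha^{\Delta_0}\|_*\lesssim\delta^{9/5}+J^{-2}$. By Taylor's theorem and (10), the difference
$$Y(\tilde\lambda)+\nabla Y(\tilde\lambda)\cdot\alpha^{\Delta_0}-Y(\lambda^0)$$
is dominated on $\Omega$ by a function of $W$ with $*$-norm $O(\varepsilon)$. Also $\mathbb E\{Y(\lambda^0)\mid X,W\}=\Gamma(\lambda^0)$. By (12), (C2) and the Cauchy–Schwarz inequality,
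$$|y+G\Delta_0|\lesssim\varepsilon.\tag{13}$$

*Sensitivity.* Define $L_\zeta\alpha=\sum_Ac_A(\tilde\lambda)e^{-\zeta\tilde\lambda_A}\alpha_A$. In the conditional mean of $\nabla Y(\tilde\lambda)\cdot\alpha$, replacing $e^{-\xi\lambda^0_A}$ by $e^{-\xi\tilde\lambda_A}$ costs $O(\delta^{4/5}|\alpha|/h)$. After this replacement the mean is $\nabla\Gamma(\tilde\lambda)\cdot\alpha+\xi L_\zeta\alpha$. By (10) and (12),
$$\mathbb E\{\nabla Y(\tilde\lambda)\cdot\alpha\mid X,W\}=\xi L_\zeta\alpha+O(\mu|\alpha|).\tag{14}$$

On $C_s$ we have the following three estimates.

- By (11), $L_\zeta\alpha=\sigma\omega L\alpha+O(h|\alpha|)$, where $\sigma\omega=e^{-\zeta ms}\prod_{|B|\ne m}\{(m-|B|)s\}^{-1}$. Here $\omega\asymp1$, and the sign $\sigma$ depends only on $m$.
- We have $|L_\zeta\iota|\lesssim h^{N-1}$. Indeed, layer $l$ contributes $lh^{N-1}\Pi(x)$ times a divided difference, over that layer, of the function $e^{-\zeta t}\prod_{|B|\ne l}(t-\tilde\lambda_B)^{-1}$. This function has bounded derivatives near $ls$.
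- We have $|L_\zeta\tilde\lambda|\lesssim h^{N-1}\gamma^{D-1}\lesssim\min(h^{N-1},\mu)$. Indeed, $L_\zeta\tilde\lambda$ is $h^{N-1}\Pi(x)$ times a divided difference of order $D$ of $te^{-\zeta t}$.

Apply these to the three terms in (7). Since $Lr_s=L\alpha^\Delta$, Lemma A.3 gives
$$L_\zeta\alpha^\Delta=\sigma\omega L\alpha^\Delta+O(h|r_s|+h^{N-3}\bar d+\mu\|\Delta\|).$$
Let $v=1_\Omega L\alpha^\Delta$. Multiply (14) by $\sigma h^{1-2m}v$ and take expectations. By (C2), (6) and (8), there are constants $c,C>0$ such that
$$\|v\|_*|G\Delta|\ge c\|v\|_*^2-C\|v\|_*(h\|v\|_*+\mu\|\Delta\|).$$
Take $h_0\le c/(2C)$. Then Lemma A.3 yields
$$|u|\lesssim|G\Delta|+\mu\|\Delta\|\qquad\text{for all }\Delta=(u,\psi)\in\mathbb S.\tag{15}$$

*Sampling error.* There are $O(J)$ functions $v_l$. The inequality $\|\psi\|_\infty^2\lesssim J\int\psi^2$ for splines gives $\sum_i|\alpha^{e_i}|^2\lesssim J$. Hence, in the Frobenius norm,
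$$\mathbb E\|\hat G-G\|^2\lesssim\varepsilon^2J^2h^{-2}\lesssim\mu^2.$$
Put $\Sigma=\hat G'\hat G+\mu^2I$. By (15), $|u|^2\le O_p(1)\,\Delta'\Sigma\Delta$ simultaneously for all $\Delta$. If $e'\Delta$ is a coordinate of $u$, it follows that $e'\Sigma^{-1}e=O_p(1)$. With $w=\hat G\Sigma^{-1}e$, this reads
$$|w|^2+\mu^2|\Sigma^{-1}e|^2=O_p(1).$$
Since $\hat\Delta=-\Sigma^{-1}\hat G'\hat y$,
$$e'(\Delta_0-\hat\Delta)=w'(\hat y-y)+w'(y+G\Delta_0)+w'(\hat G-G)\Delta_0+\mu^2e'\Sigma^{-1}\Delta_0 .$$
Given the second subsample, the first term has mean zero and variance $O(\varepsilon^2|w|^2)$. The second is $O_p(\varepsilon)$ by (13). The last two are $O_p(\mu\delta)=O_p(\varepsilon)$. The left side is a coordinate of $\theta_0-\hat\theta$, and all bounds are uniform over the model. ∎

### A.2. The lower bound

Call a nonempty set $\mathcal F\subset\{0,1,2\}^m$ a *tie* if $\lambda_A$ is constant on $\mathcal F$ for some array with $0<\lambda_{j1}<\lambda_{j2}$ for all $j$. Its *rank* is the dimension of the span of the linear forms $x\mapsto x_A-x_B$, for $A,B\in\mathcal F$. The rank is at most $2m-1$, since these forms vanish at $\lambda$.

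The next lemma shows that the middle layer has the best ratio of size to rank. The case of full rank is the classical antichain argument of Erdős [11]. Related problems for the Boolean cube under dimension constraints are studied in [1].

**Lemma A.4.** *If $m\ge4$, every tie of rank $c\ge1$ satisfies $\#\mathcal F\le cN_m/(2m-1)$.*

*Proof.* Let $t^k_i$ be the coefficient of $x^i$ in $(x^{-1}+1+x)^k$, so that $N_k=t_0^k$. These coefficients are symmetric and log-concave in $i$. For $k=1,\dots,5$, the values of $(t_0^k,t_1^k,t_2^k,t_3^k)$ are
$$(1,1,0,0),\quad(3,2,1,0),\quad(7,6,3,1),\quad(19,16,10,4),\quad(51,45,30,15).$$
Differentiating $(x^{-1}+1+x)^{k+1}$ gives
$$(k+1)(t^k_{i-1}-t^k_{i+1})=i\,(t^k_{i-1}+t^k_i+t^k_{i+1}).\tag{16}$$
Taking $i=1$ and using log-concavity, the ratio $q=t_1^k/t_0^k$ satisfies $k\le q+(k+2)q^2$. This forces $q\ge3/4$ for $k\ge5$. With the values listed above,
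$$t_1^k\ge\tfrac34t_0^k\quad(k\ne2),\qquad t_1^2=\tfrac23t_0^2.\tag{17}$$

The product order on $\{0,1,2\}^k$ has a partition into symmetric chains [3]. Consequently a union of $l$ antichains has at most $w_k(l)$ elements, where $w_k(l)$ is the sum of the $l$ largest $t^k_i$. Ties are antichains, so $\#\mathcal F\le N_m$. This settles the case $c=2m-1$.

For the other cases, let $\lambda$ be an array defining the tie. The arrays $x$ for which $x_A$ is constant on $\mathcal F$ form a space $\mathcal N$ of dimension $2m-c$.

*Step 1: rank $2m-2$.* Choose $x\in\mathcal N$ independent of $\lambda$, and consider the planar sets $P_j=\{(\lambda_{jk},x_{jk}):k=0,1,2\}$. Each has three points and contains the origin. For some $i\ne j$, the union $P_i\cup P_j$ is not collinear. Then $\#(P_i+P_j)\ge6$, because the minimum value five occurs only for arithmetic progressions with a common difference.

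Let $n_l$ be the number of points of $P_i+P_j$ with at least $l$ representations. Counting the possible values of the other $m-2$ coordinates gives $\#\mathcal F\le\sum_lw_{m-2}(n_l)$. If $n_3=0$, concavity of $w_{m-2}$ bounds this by $w_{m-2}(6)+w_{m-2}(3)$. If $n_3>0$, then $P_j$ is a translate of $-P_i$. In that case $P_i$ is a triangle and $(n_1,n_2,n_3)=(7,1,1)$.

Write $t_i=t_i^{m-2}$, so that $N_m=3t_0+4t_1+2t_2$. The two cases give
$$\#\mathcal F\le N_m-\min\{t_0-t_3,\ 2(t_1-t_3)\}.$$
It remains to show that the minimum is at least $N_m/(2m-1)$. For $m=4,5,6$ it equals $3,6,15$, which exceed $19/7$, $51/9$, $141/11$ respectively. For $m\ge7$, identity (16) with $i=2$ gives
$$(2m-1)(t_1-t_3)=5t_1+4t_2+3t_3,\qquad(m-3)(t_1-t_3)=2t_2+4t_3.$$
The first identity and $t_0\le2t_1$ give $2(2m-1)(t_1-t_3)\ge N_m$. The second gives $2t_1\le t_2+4t_3\le2t_2+3t_3$. Therefore
$$(2m-1)(t_0-t_3)\ge3(t_0-t_1)+5t_1+4t_2+3t_3\ge N_m.$$

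*Step 2: a bound for every rank at most $2m-3$.* Now $\mathcal N$ contains a nonzero array $x$ whose first row vanishes. Suppose that $x$ has $s\ge1$ zero rows and $k=m-s\ge1$ nonzero rows. In each nonzero row, split $\{0,1,2\}$ into a singleton and a pair on which the entries of $x$ differ. Apply Sperner's theorem to each resulting Boolean cube. The restrictions of the elements of $\mathcal F$ to these $k$ rows then number at most
$$\sum_i\binom ki\binom i{\lfloor i/2\rfloor}=t_0^k+t_1^k.$$

Group these restrictions by their $\lambda$-sum. Each group has at most $t_0^k$ members. Different groups require different $\lambda$-sums from the $s$ zero rows. So the numbers $b_1\ge b_2\ge\cdots$ of possible completions satisfy $b_1\le t_0^s$ and $b_1+b_2\le t_0^s+t_1^s$. Hence
$$\#\mathcal F\le t_0^kb_1+t_1^kb_2\le t_0^kt_0^s+t_1^kt_1^s .$$
For $m=4,5,6$ this is at most $13,35,96$ respectively. For $m\ge7$, (17) gives $t_1^kt_1^s\ge t_0^kt_0^s/2$. Since $N_m\ge t_0^kt_0^s+2t_1^kt_1^s$, it follows that $\#\mathcal F\le3N_m/4$.

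*Step 3: a bound for small rank.* Let $f(m,c)$ be the largest size of a tie of rank at most $c$. If one coordinate takes $l$ values on $\mathcal F$, it divides $\mathcal F$ into $l$ slices, each a tie in the other coordinates. The differences within all the slices together span a space of dimension at most $c-l+1$. Thus
$$f(m,c)\le\max_{l\le3}\,l\,f(m-1,c-l+1).\tag{18}$$
Induction from $f(1,c)=1$ gives
$$f(m,c)\le\min\{2^c,\ (4/3)^{m-1}(3/2)^c\}.\tag{19}$$

*Step 4: conclusion for $m\ge7$.* Put $c^*=3(2m-1)/4$. Step 2 covers $c^*\le c\le2m-3$. On $[1,c^*]$, the function $(3/2)^c/c$ is largest at $c^*$. By (19), it therefore suffices to check that
$$(4/3)^{m-1}(3/2)^{c^*}=\tfrac12(3/2)^{1/4}\,6^{m/2}\le\tfrac34N_m .$$
For $m=7$ the left side is less than $293$ and the right side is $294.75$. For larger $m$ use $N_{m+1}=t_0^m+2t_1^m\ge2.5N_m$ and $\sqrt6<2.5$.

*Step 5: conclusion for $m=4,5,6$.* Step 2 covers $c\ge5$, $c\ge7$ and $c\ge8$, respectively, up to rank $2m-3$. Inequality (19) covers $c\le3$, $c\le5$ and $c\le7$. Only $(m,c)=(4,4)$ and $(5,6)$ remain.

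Consider the slices of a tie in three coordinates. They are disjoint antichains in $\{0,1,2\}^2$. There is only one such antichain with three elements. Also, the difference form of two incomparable elements determines the pair. So if the differences within slices span at most one dimension, at most one slice has two elements and none has three. It follows that $f(3,2)\le3$ and $f(3,3)\le5$. By (18) and Step 2,
$$f(4,4)\le\max\{7,10,9\}=10<\tfrac47\cdot19,\qquad f(5,6)\le\max\{19,26,30\}=30<\tfrac69\cdot51 .\qquad∎$$

**Lemma A.5.** *Let $m\ge4$ and $\kappa=(2m-1)/(N-1)$. Uniformly in $\tau\in\Theta\times\Phi$ and $t>0$,*
$$Q\Big(\min_A\prod_{B\ne A}|\lambda_A-\lambda_B|\le t\Big)\lesssim t^\kappa .$$

*Proof.* We use the real form of a standard integrability criterion for hyperplane arrangements; compare [18]. Let $F$ be a product of nonzero linear forms, and suppose that any $k\ge1$ of them have rank greater than $\kappa k$. Then $|F|^{-\kappa}$ is locally integrable.

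To see this, factor out the common kernel and use induction on the rank. The forms vanishing at a nonzero point have smaller rank, so $|F|^{-\kappa}$ is locally integrable away from the origin. By homogeneity it is integrable on the unit sphere. The radial integral converges at the origin by the assumption on the whole family.

Under $Q$, the array $\lambda$ has a bounded density supported in a fixed compact subset of $\{0<\lambda_{j1}<\lambda_{j2}\text{ for all }j\}$. It suffices to bound the volume of the event near one point $\lambda^*$ of this set, for one $A$. Only the factors indexed by the tie $\mathcal F=\{B:\lambda^*_B=\lambda^*_A\}$ can be small there. Let $F$ be their product.

Any $k$ of these factors correspond to a tie with $k+1$ elements, of rank $c$ say. By Lemma A.4, $\kappa k<c$ unless $c=2m-1$ and $k=N-1$. If $\mathcal F$ itself is not of this exceptional kind, the criterion and Markov's inequality give the result. Otherwise $F$ is homogeneous of degree $N-1$ on a quotient space of dimension $2m-1$. The argument above still shows that $|F|^{-\kappa}$ is integrable on the unit sphere of that space. In polar coordinates,
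$$\operatorname{vol}\{|F|\le t\}=\frac{t^\kappa}{2m-1}\int_{\text{sphere}}|F|^{-\kappa}\lesssim t^\kappa .\qquad∎$$

**Proof of Theorem 3.2.** Fix $\phi_0\in\Phi$ and an interior point $\theta^0$ of $\Theta$. Take $\theta^1\in\Theta$ at distance $\epsilon=c_1\varepsilon_n(\gamma)$ from $\theta^0$, where $c_1\le1$ is a small constant. Let $\lambda^0$ and $\lambda^1$ be the corresponding arrays. Let $\pi$ be the uniform distribution on $[-1,1]$, and write
$$\xi=\bar\xi(X)+\gamma_1\zeta,\qquad\zeta\in[-1,1],\qquad\gamma_1=\gamma e^{-M}/(2M).$$
Then $|\log\xi-\bar g(X)|\le\gamma$.

*Matching the likelihoods.* Call $w$ *good* if
$$\min_A\prod_{B\ne A}|\lambda_A^1-\lambda_B^1|\ge K\epsilon\gamma^{-D},$$
where $K$ is a large constant. For good $w$ and every $x$, we construct a function $\varrho(\zeta,x,w)$ with $|\varrho|\le1/2$ and
$$\int e^{-\xi\lambda_A^1}(1+\varrho)\,d\pi(\zeta)=\int e^{-\xi\lambda_A^0}\,d\pi(\zeta)\qquad\text{for all }A.\tag{20}$$
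The equation for $A=0$ says that $1+\varrho$ is a probability density.

List the numbers $\gamma_1\lambda_A^1$ as $t_0,\dots,t_D$. System (20) has the form $\int e^{-\zeta t_i}\varrho\,d\pi=y_i$ with $y_i=O(\epsilon)$. It is equivalent to
$$\int E_k\varrho\,d\pi=[t_0,\dots,t_k]y\quad(0\le k\le D),\qquad E_k(\zeta)=[t_0,\dots,t_k]e^{-\zeta\,\cdot}.$$
Since the nodes are bounded, the right sides are at most a constant times
$$\epsilon\max_i\prod_{l\ne i}|t_i-t_l|^{-1}\lesssim1/K.$$
The functions $E_k$ depend continuously on the nodes. They are linearly independent even when nodes coincide, because $E_k$ has a zero of order exactly $k$ at $\zeta=0$. By compactness, their Gram matrix in $L^2(\pi)$ has a uniformly bounded inverse. The solution in their span therefore satisfies $\|\varrho\|_\infty\lesssim1/K$, and it is measurable in $(x,w)$. Fix $K$ so that $|\varrho|\le1/2$. For all other $w$, put $\varrho=0$.

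Define two laws $P^0$ and $P^1$ for one matched set. Under both, $X$ is uniform and $W\sim Q$ independently. Given $(X,W)$, the latent variable $\zeta$ has $\pi$-density $1$ under $P^0$ and $1+\varrho$ under $P^1$. The indicators follow (3), with $\theta^0$ and $\theta^1$ respectively.

By (20), the conditional laws of the indicators given $(X,W)$ agree when $W$ is good. Otherwise their probabilities are bounded below and differ by $O(\epsilon)$. Lemma A.5 therefore bounds the Kullback–Leibler divergence of the observed data:
$$n\,\mathrm{KL}(P^1,P^0)\lesssim n\epsilon^2\min\{1,(\epsilon\gamma^{-D})^\kappa\}\le c_1^2 .$$
The last step uses $n\varepsilon_n(\gamma)^2=1$ when $n\gamma^{2D}\le1$, and $n\varepsilon_n(\gamma)^{2+\kappa}=\gamma^{D\kappa}$ otherwise. By Pinsker's inequality, for small $c_1$ the two $n$-fold product laws are within $1/4$ in total variation.

*Realization within the model.* Divide $[0,1]^r$ into $n_*$ pieces of equal volume, and attach an independent uniform variable $\omega_l$ to each piece. Fix $i\in\{0,1\}$. For $x$ in piece $l$, let $\zeta(x)$ be the $\omega_l$-quantile of the law of $\zeta$ given $X=x$ under $P^i$. Put
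$$g(x)=\log\{\bar\xi(x)+\gamma_1\zeta(x)\}.$$
Given $X=x$, let $W$ have its $P^i$-conditional law given $X=x$ and $\zeta=\zeta(x)$. The $Q$-density of this law lies in $[1/3,3]$. Every value of $(\omega_l)$ thus defines a member of $\mathcal P(\bar g,\gamma)$ with parameters $\theta^i$ and $\phi_0$.

Mix the law of the sample over $(\omega_l)$. The mixture agrees with $(P^i)^{\otimes n}$ on the event that $X_1,\dots,X_n$ fall in distinct pieces. That event fails with probability at most $n^2/n_*$. With $n_*=8n^2$, the two mixtures are within $1/2$ in total variation. By Le Cam's two-hypothesis argument [21], every estimator errs by at least $\epsilon/2$ with probability at least $1/4$ under some member of the model. ∎

**Proof of Corollary 3.3.** Parts (i) and (ii) follow from (2) and the two theorems, with $\bar g=0$ and $\gamma=M$ in (i).

For (iii), let $\bar g$ be obtained by averaging $\hat g$ over the cubes of a regular grid with side $\ell$ of order $n^{-2q/(2\beta+r)}$. By Hölder continuity and the Cauchy–Schwarz inequality,
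$$\|\bar g-g_0\|_\infty=O_p(\ell^\beta+\ell^{-r/2}n^{-q})=O_p(n^{-2q\beta/(2\beta+r)})=o_p(n^{-1/(2D)}).$$
Apply Theorem 3.1 with $\gamma=n^{-1/(2D)}$, conditionally on the training sample. ∎
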